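# A Tight One-Half Bound on the Mean Watermark Score at Optimal Speculative Sampling Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang proved that, on three or more tokens, speculative sampling cannot always keep both its optimal acceptance rate and a prescribed non-trivial watermarked distribution. A detector that adds up token scores asks for much less than that distribution, and their theorem does not say how much of its signal must be lost. We determine this loss in the worst case over target and draft distributions, for one draft token per position and scores that depend only on the token and the watermark code. Strength is measured by the mean score in excess of its null value.

At the optimal acceptance rate, strength cannot be independent of the draft distribution unless it is zero. No non-trivial score can guarantee more than half of the best strength available without acceleration. This bound is attained: for independent Gaussian scores, we construct an unbiased sampler with optimal acceptance that keeps at least half of the best strength for every target and draft. The proof uses the Gaussian multi-bubble theorem of Milman and Neeman. For the widely used exponential score on $n$ tokens, no such sampler can guarantee a fraction above $1/(n-1)$.

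## 1 Introduction

Speculative sampling [3, 4] speeds up a language model by letting a cheap draft model propose tokens. An unbiased watermark [2, 5] correlates the generated tokens with a secret code. Both preserve the distribution of the text, and both work by controlling the randomness used to sample it.

Hu and Huang [1] showed that the two conflict. Their no-go theorem regards a watermark as maintained only if the entire distribution of the token given the code is unchanged. Their Remark 2 points out that a fixed score may keep its mean even when this distribution changes. Later samplers give up the conditional distribution, keep the optimal acceptance rate, and recover much of the detection power in experiments [6, 8]. This leaves the following question.

> *If the acceptance rate must be optimal, what fraction of the best unaccelerated watermark score can be guaranteed, whatever the target and draft distributions?*

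We show that the answer, optimized over all likelihood-agnostic scores, is exactly one half. Throughout, there is one draft token per position and the vocabulary has $n\ge3$ tokens. Our contributions are these.

- **A no-go theorem for each individual score.** At optimal acceptance, a mean score that does not depend on the draft distribution must equal its null value (Theorem 1). This implies the theorem of [1].
- **A universal loss.** No non-trivial likelihood-agnostic score can guarantee more than half of its best strength (Theorem 2).
- **A matching sampler.** With Gaussian scores, Algorithm 1 has optimal acceptance and keeps half of the best strength on every instance (Theorem 6).
- **Sharp bounds for accurate drafts.** With Gaussian scores and drafts within total variation distance $\delta$, the additive loss is $O(\delta\sqrt{\log(e/\delta)})$, uniformly in $n$. The best guaranteed fraction tends to $1/\sqrt2$ as $\delta\to0$ and $n\to\infty$ (Theorem 9).

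| Score | Sampler with optimal acceptance | Worst-case fraction kept |
|---|---|---|
| Any non-trivial | MSE [1], pseudorandom acceptance [6] | at most $0$ |
| Exponential, $-\log(1-U)$ | Any | at most $1/(n-1)$ |
| Gaussian | Any with a Gumbel-max draft | at most $0$ |
| Any non-trivial | Any | at most $1/2$ |
| Gaussian | Algorithm 1 | exactly $1/2$ |

We know of no earlier sampler with optimal acceptance that provably keeps a positive constant fraction on all instances.

## 2 Preliminary

Let $\Sigma=\{1,\dots,n\}$. The target distribution is $P=(p_i)$ and the draft distribution is $Q=(q_i)$. We write $e_i$ for the $i$-th basis vector, which is also the point mass at $i$, and $H_{ij}=(e_i+e_j)/2$.

Tokens $X\sim P$ and $Y\sim Q$ agree with probability at most
$$\alpha(P,Q)=\sum_i\min(p_i,q_i)=1-\mathrm{TV}(P,Q).$$
Vanilla speculative sampling attains this bound. It keeps $Y=j$ with probability $\min(1,p_j/q_j)$, and otherwise samples in proportion to $(P-Q)_+$.

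Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$. For a distribution $\nu$, the *Gumbel-max rule* selects the $i\in\operatorname{supp}\nu$ that maximizes $U_i^{1/\nu_i}$. The winner has law $\nu$. The maximum value is uniform and independent of the winner.

Let $\Phi$ be the standard normal distribution function, and put
$$I(x)=\Phi'(\Phi^{-1}(x)),\qquad L(x)=\sqrt{2\log(1/x)},$$
with $I(0)=I(1)=0$ and $0\cdot L(0)=0$. For a standard normal $G$, the largest value of $\mathbb E[G;B]=\mathbb E[G\mathbf 1_B]$ over events $B$ of probability $x$ is $I(x)$. The letter $C$ denotes an absolute constant that may change between occurrences.

Related work is discussed in Appendix A.

## 3 Score Retention in the Two Reweight Framework

The watermark code $E$ has an arbitrary distribution. A *likelihood-agnostic score* is an integrable function $\mathrm{Score}(i,E)$ that does not depend on $P$ or $Q$. All scores in this paper are of this kind. We center the score by setting
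$$S_i=\mathrm{Score}(i,E)-\mathbb E\,\mathrm{Score}(i,E).$$
It is *non-trivial* if the $S_i$ are not all almost surely equal. The best strength of an unbiased watermark without acceleration is
$$w^*(P)=\sup\{\mathbb E S_X:\ X\sim P\text{ is coupled with }E\}.$$

We use the two reweight framework of [1]. A *scheme* draws a draft token $Y$ from a distribution $R'_E(Q)$, which does not depend on $P$. It then draws the output $X$ from a kernel that may depend on $Y,E,P,Q$. The output must have law $P$ after averaging over $E$. Pseudorandom acceptance coins and additional keys can be included in $E$.

A scheme is *efficient* if $\Pr(X=Y)=\alpha(P,Q)$ for all $P,Q$. Taking $P=Q$ shows that an efficient scheme has $Y\sim Q$, as observed in [1].

The *strength* of a scheme is $w(P\mid Q)=\mathbb E S_X$. This is the centered version of the quantity in Remark 2 of [1]. The *retention* of a scheme is
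$$\inf_{P,Q:\ w^*(P)>0}\frac{w(P\mid Q)}{w^*(P)}.$$
For a given score, $\rho$ is the supremum of the retention over efficient schemes. We write $\rho(\delta)$ when the infimum is restricted to $\mathrm{TV}(P,Q)\le\delta$.

## 4 No-go Theorems for a Fixed Score

**Theorem 1 (No-go theorem for one score).** Let $n\ge3$, and fix a score and an efficient scheme. If $w(P\mid Q)$ does not depend on $Q$ for any $P$, then $w(P\mid Q)=0$ for all $P,Q$.

**Theorem 2 (At most half can be guaranteed).** For $n\ge3$, every non-trivial score has $\rho\le1/2$.

**Remark 3 (Relation to the original theorem).** Suppose that, as in [1], the output given $E$ has a law $R_E(P)$ that does not depend on $Q$. Fix $P_0$ and apply Theorem 1 to $\mathrm{Score}(i,E)=R_E(P_0)(i)$. The conclusion at $P_0$ is $\sum_i\operatorname{Var}R_E(P_0)(i)=0$, so $R$ is trivial.

Both theorems follow from one identity, proved in Appendix B. For $j\ne i$, let $Q^{j\to i}=Q+q_j(e_i-e_j)$, which moves all the mass of token $j$ to token $i$.

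**Lemma 4 (Merging identity).** In an efficient scheme with draft $Q$ and target $Q^{j\to i}$, almost surely $X=i$ when $Y=j$, and $X=Y$ otherwise. Consequently, if $J=\operatorname{supp}Q\setminus\{i\}$, then
$$\sum_{j\in J}w(Q^{j\to i}\mid Q)=(|J|-1)\,w(Q\mid Q).\tag{1}$$

*Proof of Theorem 1.* Write $w(P)$ for the common value of $w(P\mid Q)$. Let $b_{ij}(x)=w(xe_i+(1-x)e_j)$. These functions are bounded, vanish at $0$ and $1$, and satisfy $b_{ij}(x)=b_{ji}(1-x)$.

Take distinct $i,j,k$. Apply (1) to $Q=xe_i+(1-x)e_j$, merging into $k$:
$$b_{ij}=b_{ik}+b_{kj}.\tag{2}$$
Adding the same equation with $j$ and $k$ exchanged gives $b_{jk}=-b_{kj}$. This holds for every pair, so also $b_{ij}(1-x)=-b_{ij}(x)$.

Next let $Q=xe_i+ye_j+ze_k$ with $x,y,z>0$. Merging into $i$, and separately into $j$, gives
$$b_{ki}(z)+b_{ji}(y)=w(Q)=b_{kj}(z)+b_{ij}(x).$$
By antisymmetry and (2), this says $b_{ij}(x)+b_{ij}(y)+b_{ij}(z)=0$. Thus $b=b_{ij}$ satisfies $b(x+y)=b(x)+b(y)$ whenever $x,y\ge0$ and $x+y\le1$. The boundary cases follow from the identities already noted.

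In particular $b(1/2)=0$. Hence $b(x)=b(2x)/2$ for $x\le1/2$, and $b(x)=b(2x-1)/2$ for $x>1/2$. So $\sup|b|\le\frac12\sup|b|$, and $b=0$.

We have shown that $w$ vanishes on distributions with at most two atoms. For a larger support, apply (1) with $i\in\operatorname{supp}Q$. Then $|J|\ge2$, and every distribution on the left has smaller support. Induction completes the proof. ∎

*Proof of Theorem 2.* Let $m$ be a median of $S_i-S_j$. Outputting $i$ on the half of the probability space where $S_i-S_j$ is largest gives
$$w^*(H_{ij})\ge\tfrac12\mathbb E|S_i-S_j-m|.$$
So $w^*(H_{ij})=0$ only if $S_i=S_j$ almost surely, in which case every $w(H_{ij}\mid Q)$ is zero too. After relabeling the tokens,
$$W:=w^*(H_{12})+w^*(H_{13})+w^*(H_{23})>0.$$

For $\{i,j,k\}=\{1,2,3\}$, identity (1) gives
$$w(H_{ik}\mid H_{ij})+w(H_{jk}\mid H_{ij})=w(H_{ij}\mid H_{ij})\le w^*(H_{ij}).$$
Sum over the three drafts $H_{ij}$. Each target occurs twice on the left, so a scheme of retention $r$ satisfies $2rW\le W$. ∎

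Several existing designs are far from this ceiling in the worst case.

**Proposition 5 (Existing scores and samplers).** Let $n\ge3$.

1. The exponential score $-\log(1-U_i)$ has $\rho(\delta)\le1/(n-1)$ for every $\delta>0$.
2. For the Gaussian score $\Phi^{-1}(U_i)$, an efficient scheme that drafts by the Gumbel-max rule on $(U_i)$ has retention at most $0$.
3. For every non-trivial score, the MSE method of [1] and the pseudorandom acceptance method of [6] have retention at most $0$.

The proof is in Appendix B.

## 5 An Algorithm that Retains Half of the Score

From now on the code is $Z\sim N(0,\mathrm{Id}_n)$ and $S_i=Z_i$. The detector adds the values $Z_{x_t}$ over the positions $t$, using each position's own code. For a text independent of the codes, the sum over $T$ independent codes has law $N(0,T)$.

> **Algorithm 1 (One position).**
>
> *Draft, given $Q$ and $Z$.*
>
> 1. Choose offsets $\phi\in\mathbb R^n$, depending only on $Q$, such that $Y=\arg\max_{i\in\operatorname{supp}Q}(Z_i+\phi_i)$ has law $Q$. Propose $Y$.
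>
> *Verify, given $P$, $Q$, $Y$ and $Z$.*
>
> 2. Let $D=\{k:p_k>q_k\}$. For $j\in\operatorname{supp}Q$, define the menu
> $$M_j=\begin{cases}\{j\}&q_j\le p_j,\\ D\cup\{j\}&q_j>p_j>0,\\ D&p_j=0.\end{cases}$$
> 3. Choose offsets $\psi\in\mathbb R^n$, depending only on $P$ and $Q$, such that $X=\arg\max_{i\in M_Y}(Z_i+\psi_i)$ has law $P$.
> 4. Output $X$. The draft is accepted if $X=Y$.

### 5.1 Arbitrary Drafts

**Theorem 6 (Half is achievable).** The offsets in Algorithm 1 exist, the scheme is efficient, and
$$w(P\mid Q)\ge\tfrac12w^*(P)\qquad\text{for all }P,Q.$$
Hence the Gaussian score has $\rho=1/2$ for every $n\ge3$.

The idea is to view a sampler as a partition of Gaussian space. Its mean score is a weighted area of the boundaries between the parts. An optimal unaccelerated sampler has weight two on every boundary. Verification can lower a weight to one, but no further. Isoperimetry then prevents the total area from shrinking.

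We need two lemmas, both proved in Appendix B. The bonus vectors in the first are used only in Appendix C.

**Lemma 7 (Offsets).** Let $J$ be a random index with finitely many values, coupled with $Z$. For each value $j$, fix a menu $M_j\subseteq\Sigma$ and a bonus vector $\beta_j\in\mathbb R^n$. Suppose $P=\sum_j\Pr(J=j)A_j$, where the distribution $A_j$ has support exactly $M_j$. Then for some $\psi\in\mathbb R^n$,
$$X=\arg\max_{i\in M_J}(Z_i+\beta_{J,i}+\psi_i)$$
has law $P$. This $X$ maximizes $\mathbb E[Z_{X'}+\beta_{J,X'}]$ among all $X'\sim P$ with $X'\in M_J$.

Call $f:\mathbb R^n\to\Sigma$ a *comparison rule* if it is constant on each open chamber of a finite arrangement of hyperplanes of the form $\{z_i-z_j=c\}$. A *wall* is a relatively open $(n-1)$-dimensional face of the arrangement with different values of $f$ on its two sides. Suppose a wall $F\subseteq\{z_i-z_j=c\}$ has value $a$ on the side $z_i-z_j>c$ and value $b$ on the other side. Its *weight* is
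$$\kappa(F)=\langle e_i-e_j,\ e_a-e_b\rangle .$$

**Lemma 8 (Score and perimeter).** If $f$ is a comparison rule, $f(Z)\sim P$, and every wall has weight at least $1$, then $\mathbb E Z_{f(Z)}\ge w^*(P)/2$.

*Proof of Theorem 6.* Lemma 7 with the single menu $\operatorname{supp}Q$ and no bonus gives $\phi$. To obtain $\psi$, take $J=Y$ and let $A_j$ be the output law of vanilla speculative sampling given draft $j$. The support of $A_j$ is exactly $M_j$.

If $q_j\le p_j$, then $Y=j$ forces $X=j$. If $q_j>p_j$, then $X=j$ forces $Y=j$. In both cases $\Pr(X=Y=j)=\min(p_j,q_j)$, so the scheme is efficient.

The output is a comparison rule for the hyperplanes $z_i+\phi_i=z_j+\phi_j$ and $z_i+\psi_i=z_j+\psi_j$. Take a wall in $\{z_i-z_j=c\}$, with outputs $a\ne b$ as above. Crossing it can change only comparisons between $i$ and $j$.

*Case 1: the draft is the same on both sides.* The menu is unchanged, so $a=i$, $b=j$ and $\kappa=2$.

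*Case 2: the draft changes.* It is then $i$ on the positive side and $j$ on the negative side, so $a\in M_i$ and $b\in M_j$. If $a=j$, then $j\in D$, so $M_j=\{j\}$ and $b=a$, a contradiction. Likewise $b\ne i$. Therefore
$$\kappa=\mathbf 1\{a=i\}+\mathbf 1\{b=j\}.$$
If $\kappa=0$, both drafts are rejected. Then $i,j\notin D$, and on each side the output maximizes $z_k+\psi_k$ over $k\in D$. No comparison within $D$ changes across the wall, so again $a=b$, a contradiction.

Every wall therefore has $\kappa\ge1$. Lemma 8 gives the inequality, and Theorem 2 gives $\rho=1/2$. ∎

### 5.2 Accurate Drafts

The instances in Theorem 2 have acceptance rate $1/2$, close to the rates measured in [1]. Better drafts make the absolute loss small. The relative loss can remain substantial when the target is nearly deterministic.

**Theorem 9 (Accurate drafts).** Consider the Gaussian score, with $n\ge3$ and $0<\delta\le1/2$.

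1. Whenever $\mathrm{TV}(P,Q)\le\delta$, Algorithm 1 satisfies
$$w(P\mid Q)\ge w^*(P)-C\delta\sqrt{\log(e/\delta)}.$$
Every efficient scheme loses at least $(\sqrt2-\sqrt{3/2})\,I(\delta)$ on some such pair, which is of the same order.
2. The best retention satisfies
$$\frac1{\sqrt2}-\frac{C}{\sqrt{\log(e/\delta)}}\ \le\ \rho(\delta)\ \le\ \sqrt{\frac{n}{2(n-1)}}.$$

The lower bound in part 2 uses a different draft rule for nearly deterministic $Q$, and the scheme depends on $\delta$. The proof is in Appendix B.

**Remark 10 (Whole sequences).** Algorithm 1 fits the token-by-token loop of [1] with a fixed draft length. Use vanilla sampling at repeated context codes, and draw the bonus token by step 1 applied to $P$. Assume that distinct context codes give independent vectors $Z$.

Drafts after the first rejection affect no emitted token. A context code that is new to the emitted text therefore has a vector independent of the emitted history. By induction, the text and its acceptance pattern have the same joint law as in vanilla speculative sampling.

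Summing Theorem 6 over the scored positions shows that the expected total score is at least half that of any unaccelerated token-by-token unbiased watermark with the same score and code schedule.

## 6 Conclusion

With one draft token and optimal acceptance, every non-trivial likelihood-agnostic score loses at least half of its best strength in the worst case. Gaussian scores lose no more than that, at any vocabulary size. The choice of score matters: the exponential score has no guarantee that is uniform in the vocabulary size, even with very accurate drafts.

## References

[1] Z. Hu and H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. NeurIPS, 2024. arXiv:2410.20418.

[2] Z. Hu et al. Unbiased watermark for large language models. ICLR, 2024.

[3] Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

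[4] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[5] S. Aaronson and H. Kirchner. Watermarking of large language models. Simons Institute talk, 2023.

[6] W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. ICLR, 2026. arXiv:2602.01428.

[7] Y. Liu, S. Wan, Z. Gao and D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858.

[8] T. Sander, P. Fernandez et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613.

[9] M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.

[10] M. Bavarian et al. Optimality of correlated sampling strategies. Theory of Computing, 2020.

[11] D. Tsur et al. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. arXiv:2506.06409.

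[12] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

[13] E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. Annals of Mathematics 195, 2022. See Theorem 1.1 of arXiv:1805.10961v1.

[14] M. Talagrand. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 1996.

[15] B. Spector and C. Ré. Accelerating LLM inference with staged speculative decoding. 2023.

## A Related Works

### A.1 Watermarking with Speculative Sampling

The framework and the mean-score notion of strength come from Hu and Huang [1]. Their proof also ends with an additive functional equation. Theirs concerns the reweighted probabilities for each code, whereas ours concerns a single expectation.

He et al. [6] measure strength by the mutual information between token and code. They attain its maximum at optimal acceptance by making the acceptance coin pseudorandom. They distinguish this quantity from detectability, and Proposition 5 shows how far apart the two can be when the score does not use the models.

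TextSeal2 [8] is the closest algorithmic work. It reuses the draft's keyed values during verification, as Algorithm 1 does, through a second exponential race. It proves unbiasedness and preservation of acceptance, and reports large empirical gains. Its detector uses the exponential score, so the first part of Proposition 5 applies to its version with one drafted position.

Drafter-invariant samplers fix the output given the shared randomness, at a cost in acceptance [9, 10]. Liu et al. [7] offset this cost with additional drafts. The three distributions $H_{ij}$ are a standard obstruction to invariant coupling [9]. Theorem 2 applies them to schemes whose output may depend on the draft.

### A.2 Optimal Transport and Gaussian Partitions

Maximizing the mean score of an unbiased watermark is an optimal transport problem, as developed by Tsur et al. [11]. Lemma 7 adapts the usual convex argument for semi-discrete transport [12] to menus. The integration by parts in Lemma 8 is standard, and the isoperimetric theorem is due to Milman and Neeman [13]. Our contribution there is the verifier and the bound on its wall weights.

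## B Proofs

### B.1 Proof of Lemma 4

For the target $Q^{j\to i}$, the rejection probability is $q_j$. Since $X\ne j$, the event $\{Y=j\}$ accounts for all rejections. Thus $X=Y$ off this event, and the law of $X$ forces $X=i$ on it.

For the target $Q$ itself, $X=Y$. The joint law of $(E,Y)$ does not depend on the target, so
$$w(Q^{j\to i}\mid Q)=w(Q\mid Q)+\mathbb E[S_i-S_Y;\,Y=j].$$
The last terms sum over $j\in J$ to $\mathbb E[S_i-S_Y]=-w(Q\mid Q)$. ∎

### B.2 Proof of Proposition 5

Let $Q=(1-\varepsilon)e_1+\varepsilon e_2$, and let $P_k=(1-\varepsilon)e_1+\varepsilon e_k$ for $2\le k\le n$. Then $\mathrm{TV}(P_k,Q)\le\varepsilon$. By Lemma 4, every efficient scheme satisfies
$$w(P_k\mid Q)=\mathbb E[S_k-S_1;\,Y=2].\tag{3}$$

*Part 1.* Put $T_i=-\log(1-U_i)$. Outputting $k$ exactly when $T_k>\log(1/\varepsilon)$ gives $w^*(P_k)\ge\varepsilon\log(1/\varepsilon)$. For $0<\lambda<1$, Jensen's inequality gives
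$$\exp\Big(\lambda\,\mathbb E\Big[\sum_{k\ge2}T_k\ \Big|\ Y=2\Big]\Big)\le\varepsilon^{-1}(1-\lambda)^{-(n-1)}.$$
Since $T_1\ge0$, equation (3) implies
$$\sum_{k\ge2}w(P_k\mid Q)\le\frac{\varepsilon}{\lambda}\Big(\log\frac1\varepsilon+(n-1)\log\frac1{1-\lambda}\Big).$$
Take the smallest term, let $\varepsilon\to0$, and then let $\lambda\to1$.

*Part 2.* Here $w^*(P_3)=\sqrt2I(\varepsilon)$, and $Z_3$ is independent of $Y$. Also
$$\Pr(Y=2\mid U_1)=1-U_1^{\varepsilon/(1-\varepsilon)}\le\frac{\varepsilon}{1-\varepsilon}\log\frac1{U_1}.$$
So (3) gives $w(P_3\mid Q)=O(\varepsilon)$, while $I(\varepsilon)/\varepsilon\to\infty$.

*Part 3.* Choose $P=H_{ij}$ with $w^*(P)>0$. For $Q=e_i$, the MSE method uses only private randomness, so its strength is zero. Under pseudorandom acceptance with coin $u$, the output for $Q=e_i$ is $i$ exactly when $u<1/2$. For $Q=e_j$ it is $j$ on that same event. The two strengths sum to $\mathbb E[S_i+S_j]=0$. ∎

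### B.3 Proof of Lemma 7

Discard values of $J$ that have probability zero, and define
$$F(\psi)=\mathbb E\max_{i\in M_J}(Z_i+\beta_{J,i}+\psi_i)-\langle\psi,P\rangle .$$
This continuous function differs by a bounded amount from
$$G(\psi)=\sum_j\Pr(J=j)\sum_iA_j(i)\Big(\max_{k\in M_j}\psi_k-\psi_i\Big).$$
The function $G$ is continuous, non-negative and positively homogeneous. It vanishes exactly on the subspace $N$ of vectors that are constant on each menu. So $F$ tends to infinity on $N^\perp$. It is also invariant under translation by $N$, and therefore attains its minimum.

For each $\psi$, ties lie in finitely many hyperplanes and have probability zero. By dominated convergence, $\partial_iF=\Pr(X=i)-p_i$. Hence $X\sim P$ at a minimizer.

Finally, any competitor $X'$ satisfies $Z_{X'}+\beta_{J,X'}+\psi_{X'}\le Z_X+\beta_{J,X}+\psi_X$ and $\mathbb E\psi_{X'}=\mathbb E\psi_X$. Taking expectations proves optimality. ∎

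### B.4 Proof of Lemma 8

Let $g$ be the standard Gaussian density on $\mathbb R^n$, and let $\gamma(F)=\int_Fg\,d\mathcal H^{n-1}$. The total Gaussian perimeter of a partition is half the sum of the Gaussian perimeters of its parts. For a comparison rule it equals $\operatorname{Per}(f)=\sum_{\text{walls}}\gamma(F)$. We use the following result.

> **Gaussian multi-bubble theorem [13].** Let $2\le m\le n+1$. Among partitions of $\mathbb R^n$ into $m$ Borel sets of prescribed positive Gaussian measures, total Gaussian perimeter is minimized by the Voronoi partition of $m$ equidistant points that has those measures. The competing sets need not be connected.

Since $z_ag=-\partial_ag$, the divergence theorem gives, for each chamber $\Omega$ with inward unit normal $\nu$,
$$\int_\Omega z_a\,g\,dz=\int_{\partial\Omega}\langle e_a,\nu\rangle\,g\,d\mathcal H^{n-1}.$$
Sum over the chambers, taking $a$ to be the value of $f$ on each. Faces with equal values on both sides cancel. A wall in $\{z_i-z_j=c\}$ has normals $\pm(e_i-e_j)/\sqrt2$. Hence
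$$\mathbb E Z_{f(Z)}=\frac1{\sqrt2}\sum_{\text{walls}}\kappa(F)\gamma(F)\ \ge\ \frac{\operatorname{Per}(f)}{\sqrt2}.\tag{4}$$

If $P$ is a point mass, there is nothing to prove. Otherwise Lemma 7 gives a rule $f^*(z)=\arg\max_{i\in\operatorname{supp}P}(z_i+\phi_i)$ attaining $w^*(P)$. All its walls have weight $2$, so the equality in (4) gives
$$w^*(P)=\sqrt2\operatorname{Per}(f^*).\tag{5}$$
The parts of $f^*$ are the Voronoi cells of the equidistant points $e_i-\phi$, for $i\in\operatorname{supp}P$. They have the same measures as the parts of $f$. Thus $\operatorname{Per}(f)\ge\operatorname{Per}(f^*)$, and (4) and (5) prove the lemma. ∎

### B.5 Proof of Theorem 9

We use these standard facts:

- $I$ is concave and subadditive, $I'(x)=\Phi^{-1}(1-x)$, and $I(x)\le xL(x)\le1$.
- $L$ is decreasing, and $L(xy)\le L(x)+L(y)$.
- $\Phi^{-1}(1-x)\ge L(x)-C$ for $0<x\le1/2$.

For uniform $U$ and $0<\theta\le1$, we also have
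$$\mathbb E\,\Phi^{-1}(U^\theta)\ge L(\theta)-C.\tag{6}$$
Indeed, this variable has distribution function $\Phi^{1/\theta}$. It stochastically dominates the maximum of $m=\lfloor1/\theta\rfloor$ independent standard normals, whose mean is at least $\sqrt{2\log m}-C$.

**Lemma 11 (Sampling on a rare event).** Let $G$ be a standard Gaussian vector. Suppose its law given an event $B$ has density at most $1/\theta$ with respect to its unconditional law. For any distribution $\nu$ on the coordinates, there is a random index $X$ on $B$ with conditional law $\nu$ and
$$\mathbb E[G_X\mid B]\ge\sum_k\nu_kL(\nu_k)-L(\theta)-C.$$

*Proof.* Talagrand's inequality [14] bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. Here the relative entropy is at most $\log(1/\theta)$. So, given $B$, we can couple $G$ with a standard Gaussian $\hat G$ such that $\mathbb E[\|G-\hat G\|_2\mid B]\le L(\theta)$.

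Choose $X$ by the Gumbel-max rule on $(\Phi(\hat G_k))_k$. Given $X=k$, the variable $\Phi(\hat G_k)$ is distributed as $U^{\nu_k}$. Now apply (6) and $|G_X-\hat G_X|\le\|G-\hat G\|_2$. ∎

**Lemma 12 (Changing the distribution).** Let $Y\sim Q$ be coupled with $Z$ in any way, and let $d=\mathrm{TV}(P,Q)>0$. There is $X\sim P$ with $X\in M_Y$ and
$$\mathbb E[Z_X-Z_Y]\ge\sum_i\big(I(p_i)-I(q_i)\big)-d\,(2L(d)+C).$$

*Proof.* Keep $Y=j$ whenever $q_j\le p_j$. If $q_j>p_j$, keep the part of $\{Y=j\}$ of probability $p_j$ on which $Z_j$ is largest.

For $0<s<q_j$, choose $t(s)$ with $\Pr(Y=j,\,Z_j>t(s))=s$. Then $t(s)\le\Phi^{-1}(1-s)=I'(s)$. So the discarded part contributes
$$\int_{p_j}^{q_j}t(s)\,ds\le I(q_j)-I(p_j)$$
to $\mathbb EZ_Y$.

The union $B$ of the discarded parts has probability $d$. On $B$, apply Lemma 11 with $\theta=d$ and $\nu_k=r_k/d$, where $r_k=(p_k-q_k)_+$. Using $L(r_k)\le L(r_k/d)+L(d)$, we obtain
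$$\mathbb E[Z_X;B]\ge\sum_kr_kL(r_k)-d\,(2L(d)+C).$$
For $k\in D$ we have $r_kL(r_k)\ge I(r_k)\ge I(p_k)-I(q_k)$. Combining the bounds proves the lemma. ∎

**The additive guarantee.** Let $d=\mathrm{TV}(P,Q)$. There is no loss if $d=0$. Otherwise put $\Delta=\sum_i(I(p_i)-I(q_i))$ and $h=d\,(2L(d)+C)$.

By Lemma 7, the draft of Algorithm 1 attains $w^*(Q)$, and its output is optimal among those in $M_Y$. Lemma 12 therefore gives
$$w(P\mid Q)\ge w^*(Q)+\Delta-h.$$
Apply Lemma 12 in the opposite direction, starting from an optimizer for $P$. This gives $w^*(Q)\ge w^*(P)-\Delta-h$. Hence $w(P\mid Q)\ge w^*(P)-2h$, and $2h\le C\delta\sqrt{\log(e/\delta)}$.

**The two impossibility bounds.** Average (3) over $k=2,\dots,n$, with $\varepsilon=\delta$. The variable $\frac1{n-1}\sum_{k\ge2}Z_k-Z_1$ is normal with variance $n/(n-1)$. So some $k$ has
$$w(P_k\mid Q)\le\sqrt{\tfrac n{n-1}}\,I(\delta),\qquad\text{while}\qquad w^*(P_k)=\sqrt2\,I(\delta).$$
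This proves the unavoidable loss in part 1 and the upper bound in part 2.

**The lower bound in part 2.** By Theorem 6, after enlarging $C$, we may assume that $\delta$ is below a small absolute constant. Put $\eta=\sqrt\delta$. The draft rule depends on which of two cases $Q$ falls in. For targets farther than $\delta$ from $Q$, use vanilla verification. Assume now that $\mathrm{TV}(P,Q)\le\delta$.

*Case 1: $\max_iq_i\le1-\eta$.* Use Algorithm 1. Since $\max_ip_i\le1-\eta/2$, some set of tokens has $P$-mass in $[\eta/2,1-\eta/2]$. Take a single token of mass at least $\eta/2$ if there is one, and otherwise add tokens until that mass is reached.

Apply the Gaussian isoperimetric inequality, the case $m=2$ above, to the union of the corresponding parts of $f^*$. With (5), it gives $w^*(P)\ge\sqrt2I(\eta/2)\ge\eta/C$. By part 1,
$$\frac{w(P\mid Q)}{w^*(P)}\ge1-C\sqrt{\delta\log(e/\delta)}\ge\frac1{\sqrt2}.$$

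*Case 2: some token, say token 1, has $q_1>1-\eta$.* Put $\varepsilon'=1-q_1$, $\varepsilon=1-p_1$ and $U_i=\Phi(Z_i)$. Both $\varepsilon$ and $\varepsilon'$ are at most $2\eta\le1/2$.

Draft token 1 if $U_1>\varepsilon'$. Otherwise draft by the Gumbel-max rule for $(q_i/\varepsilon')_{i\ne1}$, and let $V$ be its maximum value. Then $Y\sim Q$. If $\varepsilon=0$, output token 1; here $w^*(P)=0$. Otherwise let
$$\Lambda=\sum_{i\ne1}p_iL(p_i)\ge\varepsilon L(\varepsilon).$$
Every $X\sim P$ satisfies $\mathbb EZ_X=\sum_{i\ne1}\mathbb E[Z_i-Z_1;X=i]$. Hence
$$w^*(P)\le\sqrt2\sum_{i\ne1}I(p_i)\le\sqrt2\,\Lambda.\tag{7}$$
We construct an output of strength at least $\Lambda-C\varepsilon$.

For $i\ne1$, let $c_i=\min(p_i,q_i)$. Keep a draft $Y=i$ with probability $V^{q_i/c_i-1}$, or never if $c_i=0$. The event $K_i$ that $i$ is drafted and kept has probability $c_i$. Given $K_i$, the variable $U_i=V^{q_i/\varepsilon'}$ is distributed as $U^{c_i/\varepsilon'}$. Also $-Z_1\ge L(\varepsilon')-C$ on $K_i$. By (6),
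$$\mathbb E[Z_i-Z_1;K_i]\ge c_i\big(L(c_i/\varepsilon')+L(\varepsilon')-C\big)\ge c_i\big(L(p_i)-C\big).\tag{8}$$

Let $r_i=p_i-c_i$ and $r=\sum_{i\ne1}r_i$. The event $\{U_1\le\varepsilon\}\setminus\bigcup_iK_i$ has probability at least $r$. Choose a sub-event $B$ of probability exactly $r$.

Suppose $r>0$. Since $B\subseteq\{U_1\le\varepsilon\}$, the vector $(Z_i)_{i\ne1}$ has conditional density at most $\varepsilon/r$ given $B$. On $B$, choose $X$ by Lemma 11 with $\nu_i=r_i/r$ and $\theta=r/\varepsilon$. As $-Z_1\ge L(\varepsilon)-C$ on $B$,
$$\mathbb E[Z_X-Z_1;B]\ge\sum_{i\ne1}r_i\big(L(r_i/r)-L(r/\varepsilon)+L(\varepsilon)-C\big)\ge\sum_{i\ne1}r_iL(p_i)-C\varepsilon.\tag{9}$$
The last step uses $L(p_i)\le L(r_i/r)+L(r/\varepsilon)+L(\varepsilon)$ and $rL(r/\varepsilon)\le\varepsilon$. If $r=0$, the final bound in (9) is trivial.

Output token 1 everywhere else. Then $X\sim P$. We have $X=Y$ on each $K_i$ and on $\{U_1>\max(\varepsilon,\varepsilon')\}$. These events have total probability $\alpha(P,Q)$, so the scheme is efficient.

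Adding (8) and (9) gives $w(P\mid Q)\ge\Lambda-C\varepsilon$. With (7),
$$\frac{w(P\mid Q)}{w^*(P)}\ge\frac1{\sqrt2}\Big(1-\frac{C}{L(2\sqrt\delta)}\Big),$$
which completes the proof. ∎

## C Extension to Variants of Speculative Sampling

The guarantee extends to several candidates at one position, provided they are the top entries of the same Gaussian ranking.

**Theorem 13 (Several candidates).** Fix $\phi\in\mathbb R^n$ and $1\le m\le n$. Let $\mathcal Y$ be the set of the $m$ tokens with largest $Z_i+\phi_i$. Let $\alpha_{\mathcal Y}(P)$ be the maximum of $\Pr(X\in\mathcal Y)$ over all couplings with $X\sim P$. For every $P$, some $X\sim P$ attains $\alpha_{\mathcal Y}(P)$ and has $\mathbb EZ_X\ge w^*(P)/2$.

*Proof.* For $\lambda>0$, apply Lemma 7 with $J=\mathcal Y$ and all menus equal to $\operatorname{supp}P$. It gives a comparison rule $X_\lambda\sim P$ that maximizes
$$V_k(z)=z_k+\psi_k+\lambda\mathbf 1\{k\in\mathcal Y(z)\}$$
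over $k\in\operatorname{supp}P$.

Cross a wall in $\{z_i-z_j=c\}$ by a short step in direction $e_i-e_j$. Either the list is unchanged or $i$ replaces $j$. So $V_i$ increases, $V_j$ decreases, and all other values stay fixed. The winner changes from $b$ to $a$, so $V_a-V_b$ strictly increases. This forces $\kappa\ge1$, and Lemma 8 gives $\mathbb EZ_{X_\lambda}\ge w^*(P)/2$.

The optimality statement in Lemma 7 gives
$$\Pr(X_\lambda\in\mathcal Y)\ge\alpha_{\mathcal Y}(P)-\tfrac2\lambda\,\mathbb E\max_i|Z_i|.$$
Let $\lambda\to\infty$ along a sequence on which the indicators $\mathbf 1\{X_\lambda=i\}$ converge weakly in $L^2$ of the Gaussian measure. The limit is a randomized rule. The marginals, the acceptance probability and the mean score are continuous linear functionals of these indicators, so all three pass to the limit. ∎

In staged speculation [15], the draft model is itself accelerated. A second stage can remove the watermark entirely.

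**Proposition 14 (Two stages).** Let $n\ge4$. Suppose an efficient scheme converts $Q$ to an intermediate distribution $M$ without seeing $P$. Suppose a second stage converts its output to $P$ with acceptance $\alpha(P,M)$. Take $Q=H_{12}$ and $P=H_{34}$, and choose $M$ uniformly from $\{H_{23},H_{24}\}$, independently of $E$. Then the final token is independent of $E$.

*Proof.* The first paragraph of the proof of Lemma 4 determines both stages. For $M=H_{23}$, their composition sends $1\mapsto3$ and $2\mapsto4$. For $M=H_{24}$, it sends $1\mapsto4$ and $2\mapsto3$. Given $E$ and the first draft, the output is therefore uniform on $\{3,4\}$. ∎

## D Limitation

Our results concern the mean of a likelihood-agnostic score, compared with the best mean for that same score. They do not determine finite-sample detection power, and they do not show that the Gaussian score detects better than the exponential score on typical text. Theorems 1 and 2 do not cover detectors that evaluate the target or draft model. We do not analyze block verification.

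Algorithm 1 is defined using exact solutions of two convex programs. We have not bounded the cost of solving them or the bias caused by numerical error, and we report no experiments.

We also do not know which other scores attain one half. In particular, the exact retention of the U score of [1] remains open.
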